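# A Simple Proof of the Near Optimal Adversarial Attack on UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo showed that an adversary who corrupts rewards can make UCB play a target arm in all but $O(K\log\log T)$ of the first $T$ rounds, at cost $\widehat O(K\sigma\sqrt{\log T}+\sum_a\Delta_a^+)$ and without knowing $T$. This work gives a simpler proof of that theorem, for the same attack. The proof does not use concentration of sample averages. One number of order $\sigma\sqrt{\log T}$ bounds every individual noise term, every exploration bonus and the attacker's confidence radius. The theorem then follows from two deterministic inequalities. The argument needs no independence between rewards, and it also applies to Thompson sampling.

## 1 INTRODUCTION

In a stochastic bandit problem, a learner repeatedly selects one of $K$ arms and sees a noisy reward from that arm alone. Standard algorithms such as UCB (Auer et al., 2002) and Thompson sampling (Agrawal and Goyal, 2017) take these rewards at face value. Anyone who can alter the rewards can therefore steer the learner, and it is natural to ask how cheaply this can be done.

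Jun et al. (2018) steered UCB to a target arm at cost $\widehat O(\log T)$ when the horizon $T$ is unknown, and at cost $\widehat O(\sqrt{\log T})$ when it is known. Here $\widehat O$ hides powers of $\log\log T$. The main theorem of Zuo (2024, Theorem 1) attains the smaller cost for all horizons at once. The attack holds each non-target arm below the target by a gap that is exponential in that arm's number of pulls.

The existing proof rests on confidence intervals that shrink as an arm is sampled. It uses Hoeffding's inequality for every arm and sample size, the monotonicity of the confidence radius, a cancellation between that radius and the drift of the target's empirical mean, and a comparison of the arms' pull counts. This work shows that all four can be dropped.

### 1.1 Contributions

The adversary must already pay for an exploration bonus of order $\sigma\sqrt{\log T}$. This is also the order of the *largest single noise term* in $T$ rounds. So the rate is unaffected if the error of an average is bounded by the error of its worst term. After this step the analysis has only one scale.

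- Section 2 gives the model and a one-line union bound, which is the only probabilistic step for UCB.
- Section 3 states Zuo's theorem with explicit constants. Its complete proof is in Section A.
- Section 4 applies the same proof to Zuo's attack on Thompson sampling.

### 1.2 Related Works

The attacks analyzed here, including the exponential gap, are due to Zuo (2024), who also gives $\Omega(\sqrt{\log T})$ lower bounds. The model and the confidence margin come from Jun et al. (2018). Both papers first bound the number of pulls, and then read off the cost from the difference between pre-attack and post-attack means. I keep that outline. The bound on a maximum of subgaussian variables is textbook material (Boucheron et al., 2013, Chapter 2). What this work adds is that this crude bound can replace the whole confidence-interval analysis.

Other attack models include unknown learners (Liu and Shroff, 2019), attackers who cannot observe the learner (Xu et al., 2021), and injection of fake samples (Zeng et al., 2025, 2026). The closest statement among these is the exponential suppression lemma of Zeng et al. (2025), which is again built on the shrinking radius of Jun et al.

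## 2 PRELIMINARIES

There are $K\ge2$ arms with means $\mu_1,\dots,\mu_K$. The target is arm $K$, and $\Delta_a^+=\max(0,\mu_a-\mu_K)$. In round $t$ the learner selects an arm $a_t$, which produces a reward $r_t^0$. The adversary sees both and picks a corruption $\alpha_t$ at cost $|\alpha_t|$. The learner is shown $r_t^0-\alpha_t$. As in Zuo (2024), the first $K$ rounds play each arm once, starting with the target.

Rewards are subgaussian with variance proxy $\sigma^2>0$. Theorems 1 and 2 use this only through the standard tail bound for a single round:

$$
\Pr\big[\,|r_t^0-\mu_{a_t}|>x\,\big]\le 2e^{-x^2/(2\sigma^2)}\qquad(x>0). \tag{1}
$$

For each arm $a$, the following quantities are evaluated at the *end* of round $t$: the number of pulls $N_a(t)$, the pre-attack and post-attack empirical means $\hat\mu_a^0(t)$ and $\hat\mu_a(t)$, and the cost $C_a(t)$ spent on that arm.

### 2.1 A Bound on Individual Rewards

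Fix $\delta\in(0,1)$ and write $\ell_T=\sqrt{\log(T/\delta)}$. Note that $\ell_T>0.8$ for $T\ge2$.

**Lemma 1.** *With probability at least $1-\delta$, we have $|r_t^0-\mu_{a_t}|\le3\sigma\ell_T$ for all $T\ge2$ and all $t\le T$.*

*Proof.* By (1), the failure probability is at most $\sum_{T\ge2}2T(\delta/T)^{9/2}\le2\delta\sum_{T\ge2}T^{-3}\le\delta$. ∎

## 3 ATTACK STRATEGY AGAINST UCB

### 3.1 UCB

In each round $t>K$, the learner plays an arm maximizing

$$
\hat\mu_a(t-1)+3\sigma\sqrt{\frac{\log t}{N_a(t-1)}},
$$

with ties broken arbitrarily.

### 3.2 Adversarial Attack Strategy

Zuo's adversary never corrupts the target. When $a_t=a\ne K$, it uses the least $\alpha_t\ge0$ for which

$$
\hat\mu_a(t)\le\hat\mu_K(t)-m_t-c\,e^{N_a(t)}. \tag{2}
$$

Against UCB, the scale $c$ and the margin $m_t$ are

$$
c=3\sigma,\qquad m_t=2\beta(N_K(t)),\qquad\text{where}\quad \beta(j)=\sqrt{\frac{2\sigma^2}{j}\log\frac{\pi^2Kj^2}{3\delta}}.
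$$

**Theorem 1** (Zuo's Theorem 1, with explicit constants). *Under this attack, with probability at least $1-\delta$, for all $T\ge K$ and all $a\ne K$,*

$$
N_a(T)\le1+\log(3\ell_T),\qquad C_a(T)\le N_a(T)\,\big(\Delta_a^++39\sigma\ell_T\big).
$$

*Hence each non-target arm receives $O(\log\log T)$ pulls, and the adversary pays $\widehat O\big(K\sigma\sqrt{\log T}+\sum_a\Delta_a^+\big)$ in total.*

*Proof Sketch.* Up to round $T$, the noise, the bonus and $\beta$ are all at most $L=3\sigma\ell_T$. An arm can be played again only while its gap $ce^{N_a}$ is at most $3L$, which limits the number of pulls. The gap therefore never exceeds $3eL$. So the adversary lowers the arm's mean by at most $\Delta_a^++O(L)$, and the cost is this displacement times the number of pulls. Section A gives the full proof.

**Remark 1 (the role of $\delta$).** The asymptotic statement suppresses $\delta$, as Zuo's does. Some restriction on $\delta$ is unavoidable: with equal means and no noise, the first corruption of each non-target arm exceeds $2\beta(1)\ge\sigma\sqrt{\log(1/\delta)}$. The stated cost can thus hold in general only when $\sqrt{\log(1/\delta)}=\widehat O(\sqrt{\log T})$. Throughout that range $\ell_T=\widehat O(\sqrt{\log T})$, so the explicit bounds give both of Zuo's conclusions. For $T\ge1/\delta$ the constants are absolute, though larger than Zuo's. The hidden factor is then a single $\log\log T$, as in the original proof.

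**Remark 2 (what is not needed).** The proof allows arbitrary dependence between rewards, provided (1) holds. It also allows $m_t=0$. The confidence margin can therefore be deleted from the attack, which then depends on neither $\delta$ nor $K$.

## 4 ATTACK STRATEGY AGAINST THOMPSON SAMPLING

### 4.1 Thompson Sampling

In each round $t>K$, the learner draws fresh standard Gaussians $Z_{a,t}$ and plays an arm maximizing $\hat\mu_a(t-1)+Z_{a,t}/\sqrt{N_a(t-1)}$.

### 4.2 Adversarial Attack Strategy

Zuo's attack on this learner is (2) with

$$
c=4,\qquad m_t=2\beta(N_K(t))+\sqrt{8\log\frac{\pi^2K}{3\delta}}.
$$

**Theorem 2.** *Under this attack, with probability at least $1-2\delta$, for all $T\ge K$ and all $a\ne K$,*

$$
N_a(T)\le2+\log\big((\sigma+2)\ell_T\big),\qquad C_a(T)\le N_a(T)\,\big(\Delta_a^++39(\sigma+2)\ell_T\big).
$$

**Remark 3.** This gives the rate $\widehat O(\sqrt{\log T})$ without independence. For large $\sigma$ it is coarser than Zuo's Theorem 2, where $\sigma$ does not multiply $\sqrt{\log T}$. Section C recovers that refinement, as well as the exact pull count in Zuo's supplementary lemmas, by restoring Zuo's averaging step. Theorems 1 and 2 do not depend on Section C.

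## 5 CONCLUSION

The near optimal attack on UCB can be analyzed without using the convergence of empirical means. It is enough that the noise, the attacker's margin and the learner's departure from greedy play share a bound of order $\sqrt{\log T}$. An exponential gap passes that bound after $O(\log\log T)$ pulls and overshoots it by only a constant factor.

# Supplementary Materials

## A PROOFS: ATTACK STRATEGY AGAINST UCB

*Proof of Theorem 1.* Work on the event of Lemma 1. Fix $T\ge K$ and put $L=3\sigma\ell_T$, so that $c\le3L$. Three facts hold up to round $T$.

**(a)** Every pre-attack empirical mean is within $L$ of the true mean, because each reward in the average is. This covers $\hat\mu_K=\hat\mu_K^0$.

**(b)** The margin satisfies $0\le m_t\le2L$. Indeed $\pi^2j^2/3\le4^j$ and $4K\le T^3$, so $\beta(j)^2\le2\sigma^2\log(4K/\delta)\le L^2$ for every $j\ge1$.

**(c)** For $t>K$ we have $\hat\mu_{a_t}(t-1)\ge\hat\mu_K(t-1)-L$, because every bonus lies in $[0,L]$.

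Fix $a\ne K$ and let $n=N_a(T)$.

*Pulls.* If $n\ge2$, let $s<t$ be the last two rounds up to $T$ in which $a$ is played. Then $t>K$, and the arm's mean does not change between these rounds. Using (a) and (c) on the left, and (a) and (2) on the right,

$$
\mu_K-2L\;\le\;\hat\mu_a(t-1)=\hat\mu_a(s)\;\le\;\mu_K+L-ce^{n-1}. \tag{3}
$$

So $ce^{n-1}\le3L$, which is also true for $n=1$. This says that $n\le1+\log(3\ell_T)$.

*Cost.* If $C_a(T)>0$, let $u\le T$ be the last round in which $a$ receives a positive corruption. That corruption is minimal, so (2) is an equality at $u$. All corruptions are nonnegative, so (a) and (b) give

$$
\begin{aligned}
C_a(T)&=N_a(u)\big(\hat\mu_a^0(u)-\hat\mu_a(u)\big)\\
&=N_a(u)\big(\hat\mu_a^0(u)-\hat\mu_K(u)+m_u+ce^{N_a(u)}\big)\;\le\; n\big(\Delta_a^++4L+ce^n\big).
\end{aligned} \tag{4}
$$

Since $ce^n\le3eL\le9L$, this is at most $n(\Delta_a^++13L)$. ∎

**Remark 4 (conventions).** Zuo's proof counts the current pull in the exponent of (2), as done here, while the pseudocode can be read as omitting it. That reading replaces $c$ by $3\sigma/e$. The same proof applies and allows one more pull.

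Horizons $2\le T<K$ end during initialization, so each arm has at most one pull. Inequality (4), with $n=1$ and $L=3\sigma\ell_K$, bounds the total cost by $\sum_a\Delta_a^++39\sigma T\ell_K$. This is at most $\sum_a\Delta_a^++39\sigma K\ell_T$, because $\ell_x/x$ decreases for $x\ge2$.

## B PROOFS: ATTACK STRATEGY AGAINST THOMPSON SAMPLING

*Proof of Theorem 2.* At most $T^2$ Gaussians are drawn by round $T\ge K$. Hence $|Z_{a,t}|\le3\ell_T$ for all arms $a$ and all $K<t\le T$, except with probability at most

$$
\sum_{T\ge2}2T^2(\delta/T)^{9/2}\le2\delta\sum_{T\ge2}T^{-5/2}\le\delta.
$$

Work on this event and that of Lemma 1, and take $L=3(\sigma+2)\ell_T$. Then $c\le3L$, and (a) holds. Section A showed that $\beta(j)\le3\sigma\ell_T$, so

$$
m_t=2\beta(N_K(t))+2\beta(1)/\sigma\le6(\sigma+1)\ell_T\le 2L,
$$

which is (b). The perturbations of two arms differ by at most $6\ell_T\le L$, which gives (c).

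Inequalities (3) and (4) use nothing else. Thus $4e^{n-1}\le3L$ and $C_a(T)\le n(\Delta_a^++13L)$. The stated bounds follow because $9/4<e$. ∎

## C PROOFS: REFINEMENTS FOR INDEPENDENT REWARDS

This section supports Remark 3 only. It follows Zuo's own argument, and no simplification is claimed for it.

Put $A=\pi^2K/(3\delta)$. Write $m_t=2\beta(N_K(t))+d$, where $d=0$ for UCB and $d=\sqrt{8\log A}$ for Thompson sampling.

**Proposition 1** (after Zuo, 2024). *Suppose each arm's rewards are i.i.d. With probability at least $1-\delta$ for UCB, and at least $1-2\delta$ for Thompson sampling, for all $T\ge\max(K,3)$ and all $a\ne K$,*

$$
N_a(T)\le\big\lceil\tfrac12\log\log T\big\rceil,\qquad C_a(T)\le N_a(T)\big(\Delta_a^++4\beta(1)+2d+ec\sqrt{\log T}\big).
$$

*Proof.* The average of an arm's first $j$ rewards is subgaussian with variance proxy $\sigma^2/j$. It therefore deviates from its mean by $\beta(j)$ or more with probability at most $2/(Aj^2)$. These probabilities sum to $\delta$ over all arms and all $j$. Assume no such deviation occurs.

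The inequality $\beta(j+1)\le\beta(j)$ is equivalent to $(1+1/j)^{2j}\le Aj^2$, which holds because $A>6$. Consequently $\hat\mu_K(s)-2\beta(N_K(s))<\hat\mu_K(t-1)$ whenever $s<t$.

For Thompson sampling, assume also that $|Z_{a,t}|\le\sqrt{2\log(At^2)}$ for all $a$ and $t$. This fails with probability at most $\delta$, by the same sum. For either learner, (c) now holds with $d+c\sqrt{\log T}$ in place of $L$. So (3) becomes

$$
\hat\mu_K(t-1)-d-c\sqrt{\log T}\;\le\;\hat\mu_a(s)\;<\;\hat\mu_K(t-1)-d-ce^{n-1}.
$$

Thus $e^{n-1}<\sqrt{\log T}$, which is also true for $n=1$. This gives the pull count. Finally, (a) and (b) hold with $L=\beta(1)+d/2$, and (4) gives the cost. ∎
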